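# EXACT DESIGNS UNDER CONSTRAINTS: A SHARP THRESHOLD AND THE LIMITING D-EFFICIENCY IN POLYNOMIAL REGRESSION OF HIGH DEGREE

Claude

*Autonomous unpublished manuscript*

## PREFACE

Optimal designs under cost constraints are usually computed as probability measures, in the expectation that an experiment with enough runs can imitate them. This paper determines how many runs are enough for D-optimal polynomial regression whose degree tends to infinity. The region is a fixed compact semialgebraic set, of any dimension, equal to the closure of its interior. There are finitely many fixed continuous costs, and the constraints can be met strictly.

We find an explicit critical number of runs per parameter. Below it, every feasible design has exponentially small efficiency, and we determine the exponent. Above it, the best efficiency has a positive limit, and we characterize this limit and the limiting distributions of the runs. Beyond a second finite ratio, exact designs are asymptotically as efficient as continuous ones.

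## CONTENTS

Introduction
Assumptions and Known Facts
Local Structure of the Model
Limit of the Criterion
Approximate Optimal Design
Exact Optimal Design
References

## INTRODUCTION

When runs differ in cost, they cannot all be placed where they are most informative. Gaivoronski and Fedorov (1984) formulated the resulting design problem with several cost constraints. They characterized its continuous relaxation and expressed the hope that, with many runs, it approximates the discrete problem well. We ask how many runs this takes, and what can be achieved with fewer. We work in the setting of their two examples, polynomial regression with the D-criterion, but allow any number of factors and let the degree grow.

The observations are uncorrelated, have unit variance, and satisfy

$$\mathrm E\,y_i=\vartheta^Tf(x_i),\qquad x_i\in X\subset R^k,\quad i=1,\dots,N .$$

Here $f$ is a basis of the space $\Pi_n$ of polynomials of degree at most $n$, whose dimension is $m=\binom{n+k}{k}$. A *design* is a probability measure on $X$. For any finite measure $\sigma$ put

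$$M(\sigma)=\int ff^Td\sigma,\qquad d(x,\sigma)=\frac1m f^T(x)M^{-1}(\sigma)f(x),\qquad L(\sigma)=\frac1m\log\frac{\det M(\sigma)}{\det M(\xi_n^0)},$$

where $\xi_n^0$ is an unconstrained D-optimal design. Thus $e^{L(\xi)}$ is the D-efficiency of $\xi$, and $L(c\sigma)=L(\sigma)+\log c$.

Let $\varphi=(\varphi_1,\dots,\varphi_l)^T$ be the costs of a run minus the budgets per run. A design is *feasible* if $\int\varphi\,d\xi\le0$. The exact problem is to find

$$E_n(N)=\max\Big\{e^{L(\xi)}:\ \xi=\frac1N\sum_{i=1}^N\delta_{x_i},\ \int\varphi\,d\xi\le0\Big\}. \tag{1}$$

The maximum over all feasible designs is denoted by $E_n(\infty)$.

Let $\mu$ be the equilibrium measure of $X$, which for an interval is the arcsine law. Define

$$\rho^*=\max\Big\{1,\ \max_{u\ge0,\ u\ne0}\Big(1+\frac{\int u^T\varphi\,d\mu}{-\min_Xu^T\varphi}\Big)\Big\}. \tag{2}$$

Under assumptions (a)–(c) below, which are those named in the Preface, we prove the following as $n\to\infty$ with $N\ge m$ and $N/m\to\rho<\infty$.

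* The continuous optimum $E_n(\infty)$ has a positive limit. Optimal designs approach $\mu/g$, where $g=1+u^T\varphi$ for a suitable $u$, plus a possible singular part on the zeros of $g$ (Theorem 2).
* If $\rho>\rho^*$, then $E_n(N)$ has a positive limit. It is the value of a concave problem that obeys an equivalence theorem (Theorem 3).
* If $\rho>\rho^*$, the ratio $E_n(N)/E_n(\infty)$ tends to one for $\rho\ge2^{k-1}\max g$, and to a smaller number for $\rho<\max g$ (Theorem 4).
* If $\rho<\rho^*$, then $E_n(N)=e^{-\gamma n+o(n)}$, where $\gamma>0$ is the value of an $l$-dimensional convex problem (Theorem 5).

The threshold has a simple cause. A design that is not exponentially bad must spread its total leverage $m$ according to $\mu$, and a single run has leverage at most one. Its limit must therefore satisfy $\rho\xi\ge\mu$. The continuous relaxation does not contain this constraint.

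The limit in Theorem 3 involves a local function $h$, defined through trigonometric regression. For one factor $h$ is explicit. For several factors it is explicit outside a bounded range of its argument, and known to within an additive 1 inside that range. At $\rho=\rho^*$ we prove only that $E_n(N)=e^{-o(n)}$. No rates of convergence are claimed.

The continuous constrained theory is surveyed by Cook and Fedorov (1995). For exact constrained designs, Harman, Bachratá and Filová (2016) give a heuristic, and Madan et al. (2020) use a strengthened relaxation for matroid constraints. For general models, Lau and Zhou (2022) attain relative efficiency $1-O(\varepsilon)$ when every budget is at least $2m/\varepsilon$ times the cost of the dearest run, with $\varepsilon\le1/200$. That guarantee does not locate a threshold, and does not tend to one at a fixed ratio $N/m$.

Designs of large degree without constraints were studied by Kiefer and Studden (1976). Bloom et al. (2010) proved that $\xi_n^0\to\mu$. The condition $\rho\xi\ge\mu$ is a relative of the necessary density conditions for sampling of Landau (1967) and of Berman and Ortega-Cerdà (2018). The work of Berman and Boucksom (2010) and of Berman, Boucksom and Witt Nyström (2011) is our main outside tool. The scheme of integrating an optimal local energy against an equilibrium measure is familiar from log gases (Sandier and Serfaty 2015).

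## ASSUMPTIONS AND KNOWN FACTS

Throughout, $X$ and $\varphi$ are fixed and satisfy:

(a) $X$ is nonempty, compact, semialgebraic, and equal to the closure of its interior $U$.

(b) $\varphi$ is continuous on $X$.

(c) Some design $\xi_s$ has $\int\varphi\,d\xi_s<0$ in every component.

Convergence of measures means weak convergence. The measure $\mu$ is the normalized Monge–Ampère measure of the Siciak extremal function of $X$. We use five known facts.

**(F1)** For every $\varepsilon>0$ there are $\delta>0$ and $C$ such that $|p|\le Ce^{\varepsilon n}\|p\|_{L^2(X,dx)}$ on the closed real $\delta$-neighborhood $X_\delta$, for all $n$ and all real or complex $p\in\Pi_n$. This follows from Pawłucki and Pleśniak (1986): $X$ has a continuous extremal function, obeys a Markov inequality, and has only polynomial cusps.

**(F2)** $\mu(\partial X)=0$. Indeed, $\partial X$ lies in an algebraic hypersurface, and $\mu$ does not charge pluripolar sets (Bedford and Taylor 1982).

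**(F3)** $d(x,\xi_n^0)\le1$ on $X$, with equality on the support of $\xi_n^0$ (Kiefer and Wolfowitz 1960).

**(F4)** If the $\sigma_n$ have bounded mass and $L(\sigma_n)\ge-o(n)$, then $d(\cdot,\sigma_n)\sigma_n\to\mu$ (Berman, Boucksom and Witt Nyström 2011, Theorem C). In particular, $\xi_n^0\to\mu$.

**(F5)** Let $\Delta=\det[f(x_1),\dots,f(x_m)]$ and $\Delta_n=\max_{X^m}|\Delta|$. For continuous $V$ the limit

$$P(V)=\lim_{n\to\infty}\frac1{nm}\log\max_{X^m}\Big(\frac{\Delta^2}{\Delta_n^2}\,e^{-n\sum_iV(x_i)}\Big)$$

exists. The convex functional $P$ is Gateaux differentiable with derivative $-\mu_V$, where $\mu_V$ is a probability measure and $\mu_0=\mu$. The empirical measures of the maximizing points converge to $\mu_V$ (Berman and Boucksom 2010; Berman, Boucksom and Witt Nyström 2011, Theorem A).

## LOCAL STRUCTURE OF THE MODEL

At scale $1/n$, polynomials behave like band-limited functions. Kroó and Lubinsky (2013) proved limits of this kind for the ball and the simplex, and Huang (2026) for centrally symmetric convex bodies. For us this is only a tool. We need other regions, and reference measures that vary with $n$, so we include a proof. It uses the standard device of multiplying by rapidly decreasing polynomials.

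For $x\in U$, consider complex polynomials $q$ of degree at most $j$, for any $j\ge1$, such that

$$q(0)=1,\qquad \nabla q(0)=ij\theta,\qquad |q|\le1\ \text{ on a real neighborhood of }X-x. \tag{3}$$

Let $\Omega_x$ be the closure of the set of $\theta\in R^k$ that occur. This is a variant of the sets of gradients in Baran (1992). Taking products and conjugates shows that $\Omega_x$ is convex and symmetric. It is bounded by Bernstein's inequality.

Let $PW(\Omega)$ be the space of functions in $L^2(R^k)$ with spectrum in $\Omega$. Its normalized reproducing kernel at $0$ is

$$e_\Omega(s)=(2\pi)^{-k/2}|\Omega|^{-1/2}\int_\Omega e^{i\theta^Ts}d\theta .$$

Let $\nu_n=w\,dx+\beta_n$. Here $w$ is continuous on $U$, integrable, and bounded below by a positive constant. The measures $\beta_n$ have bounded mass, and their supports eventually avoid every compact subset of $U$. The map

$$\iota_np=\big(n^{-k/2}(p\sqrt w\,1_U)(\cdot/n),\ p\big)$$

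embeds $\Pi_n\subset L^2(\nu_n)$ isometrically in $L^2(R^k)\oplus L^2(\beta_n)$. Let $K_n$ be the reproducing kernel of $\Pi_n$ in $L^2(\nu_n)$, and put $v_{n,x}=\iota_nK_n(\cdot,x)/\sqrt m$. Then $\|v_{n,x}\|^2=d(x,\nu_n)$.

**LEMMA 1.** *All $\Omega_x$ contain a common cube centered at $0$, and $x\mapsto e_{\Omega_x}$ is continuous into $L^2$. The measure $\mu$ has the continuous density $\omega(x)=k!(2\pi)^{-k}|\Omega_x|$. Uniformly on compact subsets of $U$,*

$$\big\|v_{n,x}-\big(\sqrt{\omega(x)/w(x)}\;e_{\Omega_x}(\cdot-nx),\,0\big)\big\|\to0. \tag{4}$$

*Proof.* Fix $x_n\to x\in U$; we may also pass to any subsequence of $n$. The *rescaling* of $p_n\in\Pi_n$ is $F_n(s)=n^{-k/2}p_n(x_n+s/n)$. Expand $p_n$ in Legendre polynomials on a cube around $x$ and apply Bernstein's inequality. This gives $c>0$ such that, on $|s|\le2cn$, the function $F_n$ and each of its derivatives are bounded by a constant times $\|p_n\|_{L^2(\nu_n)}$.

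Put $D=\operatorname{diam}X+1$. For $0<\varepsilon\le1/4$, let $r$ be the largest odd integer not exceeding $\varepsilon n/k$, and define

$$\chi_n(y)=\Big(1-\frac{|y|^2}{D^2}\Big)^{\lfloor\varepsilon n\rfloor}\prod_{a=1}^k\frac{\sin(r\arcsin(y_a/D))}{ry_a/D}.$$

This is a polynomial of degree at most $3\varepsilon n$. For $|y|\le D$,

$$|\chi_n(y)|\le e^{-\lfloor\varepsilon n\rfloor|y|^2/D^2}\prod_a\min\Big(1,\frac{C}{n|y_a|}\Big). \tag{5}$$

Also $\chi_n(s/n)\to\chi(s)=\prod_a\sin(bs_a)/(bs_a)$ locally uniformly with derivatives, where $b=\varepsilon/(kD)$.

*Step 1: approximation.* Call $\Phi$ *approximable* if there are complex $p_n\in\Pi_n$ such that $\iota_np_n$, with its origin moved to $nx_n$, converges in norm to $(\sqrt{w(x)}\,\Phi,0)$. These functions form a closed subspace.

Take $q,j,\theta$ as in (3), take $s_0\in R^k$, and put $y_n=x_n+s_0/n$ and

$$p_n(y)=n^{k/2}\,q(y-y_n)^{\lfloor(1-3\varepsilon)n/j\rfloor}\chi_n(y-y_n).$$

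For large $n$ we have $|q(y-y_n)|\le1$ on $X$. By (5), $p_n$ is exponentially small away from $x$, and dominated convergence applies near $x$. Hence the translate by $s_0$ of $e^{i(1-3\varepsilon)\theta^Ts}\chi(s)$ is approximable.

These translates span a dense subspace of $PW((1-3\varepsilon)\theta+[-b,b]^k)$. Finitely many such cubes cover $(1-3\varepsilon)\Omega_x$. Letting $\varepsilon\to0$, we see that every element of $PW(\Omega_x)$ is approximable. Taking $\theta=0$ and $\varepsilon=1/4$, so is every function with spectrum in a cube that does not depend on $x$.

*Step 2: limits.* Let $\|p_n\|_{L^2(\nu_n)}$ be bounded. Along a subsequence, $F_n$ converges locally uniformly, with derivatives, to some $F\in L^2$. We show that $F\in PW(\Omega_x)$.

Let $\theta$ belong to the spectrum of $F$. Choose a Schwartz function $\psi$, with spectrum within $\varepsilon$ of $\theta$, such that $F*\psi\ne0$. Put $H=(F*\psi)\chi$. Both factors are entire, so $H\neq0$. The spectrum of $H$ lies within $\varepsilon'=\varepsilon+b\sqrt k$ of $\theta$. Consider

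$$\tilde p_n(y)=\chi_n(y-x_n)\int_{|z|\le\sqrt n}n^{-k/2}p_n(y-z/n)\psi(z)\,dz ,$$

a polynomial of degree at most $(1+3\varepsilon)n$. The functions $\tilde p_n(x_n+s/n)$ converge to $H$ locally uniformly with derivatives, and are $O(1/|s|)$ on $|s|\le cn$. By (5) and (F1), there is a fixed $\delta>0$ such that $\tilde p_n\to0$ uniformly on $X_\delta\cap\{|y-x_n|\ge c\}$.

So $|\tilde p_n|$ attains its maximum over $X_\delta$ at a point $y_n=x_n+s_n/n$ with $s_n$ bounded. Along a subsequence, $s_n$ tends to a maximum point $s^*$ of $|H|$. For large $n$, the polynomial $\tilde p_n(y_n+\cdot)/\tilde p_n(y_n)$ satisfies (3); its gradient at $0$ is imaginary because its modulus has an interior maximum there. Consequently

$$\theta'=\frac{\nabla H(s^*)}{iH(s^*)}\in(1+3\varepsilon)\Omega_x .$$

Bernstein's inequality for the band-limited function $e^{-i\theta^Ts}H(s)$ gives $|\theta'-\theta|\le\varepsilon'$. Letting $\varepsilon\to0$ gives $\theta\in\Omega_x$. In particular, the cube from Step 1 lies in $\Omega_x$.

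*Step 3: the kernel.* Take $p_n=K_n(\cdot,x_n)/\sqrt m$. Its norm is bounded, by the interior estimate at the start of the proof. Let $F\in PW(\Omega_x)$ be a limit of its rescalings. Apply the reproducing property to the polynomials that approximate any $\Phi\in PW(\Omega_x)$. Since $m\sim n^k/k!$, we obtain

$$w(x)\langle\Phi,F\rangle=\sqrt{k!}\,\Phi(0).$$

Thus $\sqrt{w(x)}\,F=\sqrt{\omega(x)/w(x)}\,e_{\Omega_x}$. Moreover,

$$\|p_n\|^2=p_n(x_n)/\sqrt m\to\sqrt{k!}\,F(0)=\omega(x)/w(x).$$

Weak convergence and convergence of norms give convergence in norm. Since the sequence $x_n\to x$ was arbitrary, the limit is continuous in $x$ and (4) is locally uniform.

Finally take $\nu_n=dx$. By (F1), $L(dx)\ge-o(n)$. So (4) and (F4) give $\mu=\omega\,dx$ on $U$, and (F2) completes the proof. ∎

The next lemma supplies a reference measure that also controls the boundary.

**LEMMA 2.** *One can choose $\nu_n=\mu+\beta_n$ as above so that $\beta_n(X)\to0$, $L(\nu_n)\to0$, and $d(x,\nu_n)\le2^k$ on $X$ for large $n$.*

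*Proof.* Let $B_\delta$ be the set of points of $X$ within $\delta$ of $\partial X$. Let $\beta$ be the restriction of $\xi_{2n}^0$ to $B_{2\delta}$. For $x\in B_\delta$ and $p\in\Pi_n$, apply (F3) in degree $2n$ to $p(y)(1-|y-x|^2/D^2)^{\lfloor n/2\rfloor}$. Since $\dim\Pi_{2n}\le2^km$,

$$p^2(x)\le2^km\Big(\int p^2d\beta+Ce^{-c_\delta n}\max_Xp^2\Big)\le2^km\int p^2d(\beta+\mu)$$

for $n\ge n(\delta)$. The last step uses (F1) and the lower bound on $\omega$. Outside $B_\delta$, Lemma 1 gives $d(x,\mu+\beta)\le d(x,\mu)\le2$ for large $n$.

Now let $\delta=\delta_n$ tend to zero slowly enough. Then $\beta_n(X)\to0$ by (F2) and (F4), so $L(\nu_n)\le\log\nu_n(X)\to0$. The arithmetic–geometric mean inequality gives

$$-L(\nu_n)\le\log\int d(x,\nu_n)\,d\xi_n^0 .$$

The right side tends to zero, because the integrand is bounded and tends to one locally uniformly on $U$. ∎

From now on we use these $\nu_n$ and choose $f$ so that $M(\nu_n)=I$. Then $L(\sigma)=m^{-1}\log\det M(\sigma)+o(1)$, uniformly in $\sigma$. The matrix $M(\sigma)$ has the same nonzero spectrum as $\int v_{n,x}\otimes v_{n,x}\,d(m\sigma)$.

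For a positive trace-class operator $A$ put $W_\varepsilon(A)=\log\det(I+A/\varepsilon)$. This function is monotone and subadditive. It is additive on operators with orthogonal ranges, and is $\varepsilon^{-1}$-Lipschitz in the trace norm. Hence, for vectors of norm at most 2 with $\|v_s-v_s'\|\le\tau$, and a measure $S$ of mass $|S|$,

$$\Big|W_\varepsilon\Big(\int v_s\otimes v_s\,dS\Big)-W_\varepsilon\Big(\int v'_s\otimes v'_s\,dS\Big)\Big|\le\frac{4\tau|S|}{\varepsilon}. \tag{6}$$

We can now define the local value of $t$ runs per parameter. Let $\Omega$ be a symmetric convex body. Let $f_R(s)$ be the vector of exponentials $e^{i\theta^Ts}$ with $\theta\in\Omega\cap(2\pi/R)Z^k$. Its length is $m_R\sim|\Omega|(R/2\pi)^k$. Put

$$h_\varepsilon(\Omega,t)=\lim_{R\to\infty}\sup_S\frac1{m_R}\log\det\Big(\varepsilon I+\frac1{m_R}\int f_Rf_R^*\,dS\Big),\qquad h=\lim_{\varepsilon\downarrow0}h_\varepsilon . \tag{7}$$

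Here $S$ ranges over sums of at most $tm_R$ unit masses on the torus of side $R$. The limit in $\varepsilon$ is monotone. Write $A_\Omega(S)=\int e_\Omega(\cdot-s)\otimes e_\Omega(\cdot-s)\,dS(s)$.

**LEMMA 3.**

1. *The limit defining $h_\varepsilon$ exists, and*
$$h_\varepsilon(\Omega,t)-\log\varepsilon=\lim_{R\to\infty}\sup_S\,W_\varepsilon(A_\Omega(S))/m_R, \tag{8}$$
*where $S$ now lies in a cube of side $R$ in $R^k$. The function $h_\varepsilon$ is concave and nondecreasing in $t$, and $h_\varepsilon(\Omega_x,t)$ is continuous in $(x,t)$.*

2. *We have $\log\varepsilon\le h_\varepsilon\le\log(t+\varepsilon)$. For $t<1$, $h=-\infty$. For $t\ge1$, $\log t-1\le h\le\log t$. If $\delta_L(\Omega)$ is the lattice packing density of $\Omega$, then $h=\log t$ for $t\ge1/\delta_L(\Omega)$, and in particular for $t\ge2^{k-1}$.*

3. *If $S$ may be any measure of mass at most $tm_R$, then (7) and (8) hold with $\log(t+\varepsilon)$ in place of $h_\varepsilon$.*

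*Proof.* Let $e^r$ be $e_\Omega$ cut off outside $[-r,r]^k$, so that $\tau(r)=\|e_\Omega-e^r\|\to0$. After this truncation, clusters of points separated by gaps wider than $2r$ contribute orthogonal operators.

Let $a_R(t)$ be the supremum in (8). Take configurations in two large cubes that nearly attain $\limsup a_R(t_1)$ and $\limsup a_R(t_2)$. Fill fractions $\alpha$ and $1-\alpha$ of a much larger cube with their translates, leaving such gaps. Use (6), and let the cubes and then $r$ grow. This gives

$$\liminf a_R(\alpha t_1+(1-\alpha)t_2)\ge\alpha\limsup a_R(t_1)+(1-\alpha)\limsup a_R(t_2).$$

So the limit in (8) exists and is concave. It is nondecreasing and $\varepsilon^{-1}$-Lipschitz in $t$. Continuity in $x$ follows from (6) and Lemma 1.

On the torus, the role of $e_\Omega$ is played by the unit vector $(R^km_R)^{-1/2}\sum_\theta e^{i\theta^Ts}$. It converges locally uniformly to $e_\Omega$, so its distance from $e^r$ tends to $\tau(r)$. By (6), the torus and cube values of $W_\varepsilon$ differ by at most $C(\tau(r)+o(1))|S|/\varepsilon$ whenever $S$ stays at distance $r$ from the faces of the cube. Translation on the torus preserves the spectrum, and by averaging some translate of $S$ has at most a fraction $2kr/R$ of its mass in this margin. Discarding that part proves that (7) and (8) agree.

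This comparison also applies to general measures $S$. The arithmetic–geometric mean inequality gives the upper bound $\log(t+\varepsilon)$, and the uniform measure on the torus attains it. This proves part 3.

For $t<1$, a rank count gives $h_\varepsilon\le(1-t)\log\varepsilon+t\log(1+\varepsilon)$. For $t\ge1$, take $N'=\lfloor tm_R\rfloor$ independent uniform points. By the Cauchy–Binet formula, the expected determinant of $\sum f_Rf_R^*$ is $N'!/(N'-m_R)!\ge(N'/e)^{m_R}$. Hence $h\ge\log t-1$. (This is the sampling bound used by Singh and Xie 2020.)

For $t\ge1/\delta_L(\Omega)$, choose a lattice of covolume $t|\Omega|$ whose translates of $\Omega$ do not overlap. Let $S$ be the part of $2\pi$ times its dual lattice that lies in the cube. Then $|S|\sim tm_R$, and Parseval's identity on a fundamental domain gives

$$\Big\|\sum_sc_se_\Omega(\cdot-s)\Big\|^2=\frac1{|\Omega|}\int_\Omega\Big|\sum_sc_se^{-i\theta^Ts}\Big|^2d\theta\le t\sum_s|c_s|^2 .$$

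The eigenvalues of $A_\Omega(S)$ therefore lie in $[0,t]$ and sum to $|S|$. By concavity, $W_\varepsilon\ge(|S|/t)\log(1+t/\varepsilon)$. Removing $o(m_R)$ points if necessary, we get $h_\varepsilon=\log(t+\varepsilon)$. Finally, $\delta_L(\Omega)\ge2^{1-k}$ by the Minkowski–Hlawka theorem (Hlawka 1943). ∎

## LIMIT OF THE CRITERION

Call $\sigma_n$ *exact* if $m\sigma_n$ is a finite sum of unit masses. An $N$-run design $\xi$ corresponds to the exact measure $(N/m)\xi$. For a finite measure $\sigma$ on $X$, let $t_\sigma$ be the density of its absolutely continuous part with respect to $\mu$. Define

$$J(\sigma)=\int h(\Omega_x,t_\sigma(x))\,d\mu,\qquad J_\infty(\sigma)=\int\log t_\sigma\,d\mu .$$

Both functionals are concave and nondecreasing, and $J\le J_\infty$.

**THEOREM 1.** *Assume (a).*

I. *If exact measures $\sigma_n$ converge to $\sigma$, possibly along a subsequence, then $\limsup L(\sigma_n)\le J(\sigma)$.*

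II. *Every finite $\sigma$ is the limit of exact measures $\sigma_n$ with $\liminf L(\sigma_n)\ge J(\sigma)$.*

III. *Both statements hold for arbitrary measures $\sigma_n$ if $J$ is replaced by $J_\infty$.*

*Proof.* Fix $0<\varepsilon<1/4$. Define $J_\varepsilon$ by using $h_\varepsilon$ in place of $h$. By monotone convergence, $J_\varepsilon\downarrow J$ as $\varepsilon\downarrow0$.

Choose a translated dyadic grid none of whose hyperplanes is charged by $\sigma$. Let $G\subset U$ be a finite union of closed grid cubes, and let $B$ be the closure of $X\setminus G$. Subdivide $G$ into grid cubes $Q_j$ with side $a$ and centers $x_j$. Put

$$\mu_j=\omega(x_j)a^k,\qquad t_j=\sigma(Q_j)/\mu_j,\qquad \Sigma_a=\sum_j\mu_j\big[h_\varepsilon(\Omega_{x_j},t_j)-\log\varepsilon\big].$$

As $a\to0$, the step functions with values $t_j$ are bounded in $L^1(G)$ and converge almost everywhere to $t_\sigma$. The bracket lies between $0$ and $\log(1+t_j/\varepsilon)$, so it is uniformly integrable. Therefore

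$$\Sigma_a\to\int_G\big[h_\varepsilon(\Omega_x,t_\sigma)-\log\varepsilon\big]d\mu . \tag{9}$$

By Lemma 1, for $x\in Q_j$ the vector $v_{n,x}$ is within $\tau_a+o(1)$ of $e_{\Omega_{x_j}}(\cdot-nx)$, where $\tau_a\to0$ as $a\to0$. The dilated cube $nQ_j$ has side $R=na$, and for the body $\Omega_{x_j}$ we have $m_R\sim m\mu_j$.

*Part I.* We have $L(\sigma_n)\le\log\varepsilon+m^{-1}W_\varepsilon(M(\sigma_n))+o(1)$. Split $\sigma_n$ among $B$ and the $Q_j$, and use subadditivity. By (6) and (8), the cubes contribute at most $\Sigma_a+C\tau_a/\varepsilon+o(1)$ to $m^{-1}W_\varepsilon$.

For the remaining part let $T=M(\sigma_n|_B)$. Lemma 2 gives $\operatorname{tr}T\le Cm$. Apply (F4) to $\sigma_n|_B+\nu_n$. Since $B$ is closed,

$$\frac1m\operatorname{tr}T(I+T)^{-1}=\int_Bd(x,\sigma_n|_B+\nu_n)\,d\sigma_n\le\mu(B)+o(1).$$

Now $\log(1+\lambda/\varepsilon)\le C_\varepsilon\sqrt\lambda\sqrt{\lambda/(1+\lambda)}$ for $\lambda\ge0$. The Cauchy–Schwarz inequality gives $\limsup m^{-1}W_\varepsilon(T)\le C'_\varepsilon\sqrt{\mu(B)}$. Let $a\to0$, then $G\uparrow U$, and then $\varepsilon\to0$. By (9) and (F2), part I follows.

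*Part II.* We may assume $J(\sigma)>-\infty$. Inside each $Q_j$ take the concentric cube of side $a(1-a)$. Place in it a nearly optimal configuration for (8), with parameters $(\Omega_{x_j},t_j)$, contracted by the factor $n$. Different clusters have mutual distance of order $n$ after dilation, so their truncated vectors are orthogonal. By (6),

$$\liminf m^{-1}W_\varepsilon\ge(1-a)^k\Sigma_a-C\tau_a/\varepsilon .$$

Add points until each $Q_j$ holds $\lfloor m\sigma(Q_j)\rfloor$ of them, and add points whose masses approximate $\sigma|_B$. This can only increase $W_\varepsilon$. A diagonal choice of $a$ and $G$ now gives exact $\sigma_n'\to\sigma$ such that $T=M(\sigma_n')$ satisfies

$$\liminf\frac1m\log\det(T+\varepsilon I)\ge J_\varepsilon(\sigma)\ge J(\sigma). \tag{10}$$

It remains to remove $\varepsilon I$ using few additional runs. Let $Y$ be the span of the eigenvectors of $T$ with eigenvalues at most $\sqrt\varepsilon$. Write $r=\dim Y=\kappa m$. From (10) and $\operatorname{tr}T\le Cm$ we get, for large $n$,

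$$\kappa\le\frac{C+1+|J(\sigma)|}{\log(1/(2\sqrt\varepsilon))}, \tag{11}$$

with $C$ independent of $\varepsilon$.

Let $f_Y$ be the projection of $f$ on $Y$. Since $M(\nu_n)=I$, the integral of $\det[f_Y(y_1),\dots,f_Y(y_r)]^2$ against $\nu_n^r$ equals $r!$. As $\nu_n(X)\le2$, some $y_1,\dots,y_r$ give a value of at least $(r/2e)^r$. Add these runs. Discarding the block of $T$ on $Y$ and using block triangularity,

$$\det\Big(T+\frac1m\sum_if(y_i)f^T(y_i)\Big)\ge\det(T|_{Y^\perp})\Big(\frac{\kappa}{2e}\Big)^{r}.$$

For $\lambda>\sqrt\varepsilon$ we have $\log\lambda\ge\log(\lambda+\varepsilon)-\sqrt\varepsilon$. For the other eigenvalues, $\log(\lambda+\varepsilon)\le0$. The new exact measure therefore has

$$L\ge J(\sigma)-\sqrt\varepsilon-\kappa\log(2e/\kappa)-o(1),$$

and differs from $\sigma_n'$ by mass $\kappa$. By (11), a diagonal choice of $\varepsilon\to0$ proves part II.

*Part III.* Use part 3 of Lemma 3 in the same argument. After (10), simply add $\varepsilon\nu_n$. ∎

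## APPROXIMATE OPTIMAL DESIGN

**THEOREM 2.** *Assume (a)–(c). There is $u\ge0$ such that $g=1+u^T\varphi$ is nonnegative on $X$, is positive $\mu$-almost everywhere, and*

$$\lim_{n\to\infty}E_n(\infty)=\exp\Big(-\int\log g\,d\mu\Big)>0 .$$

*Every limit point of optimal continuous designs is a feasible design of the form*

$$\xi=\mu/g+\zeta,\qquad\zeta\ \text{singular and carried by }\{g=0\}. \tag{12}$$

*Among nonnegative functions $1+u^T\varphi$ with $u\ge0$, the function $g$ is the only one for which a feasible design (12) exists.*

*Proof.* Let $v$ be the supremum of $J_\infty$ over feasible designs. Jensen's inequality gives $v\le0$. Mixing $\xi_s$ with a little of $\mu$ shows that $v>-\infty$.

Compactness and Theorem 1 give $\limsup\log E_n(\infty)\le v$. Conversely, let $\xi$ be feasible and take the measures $\sigma_n\to\xi$ of Theorem 1. Normalize them and mix in a fraction $\alpha$ of $\xi_s$. The resulting designs are eventually feasible, and $L$ drops by at most $-\log(1-\alpha)+o(1)$. Hence $\log E_n(\infty)\to v$, and every limit point of optimal designs maximizes $J_\infty$.

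The function

$$(r,c)\mapsto\sup\Big\{J_\infty(\sigma):\sigma(X)=r,\ \int\varphi\,d\sigma\le c\Big\}$$

is concave and finite near $(1,0)$. Let $(u_0,u)$ be a supergradient there, so that $u\ge0$, and put $g=u_0+u^T\varphi$. Every maximizer $\xi$ satisfies $u^T\int\varphi\,d\xi=0$ and maximizes $J_\infty(\sigma)-\int g\,d\sigma$ over all finite measures.

Adding atoms shows that $g\ge0$. Removing the singular part shows that it is carried by $\{g=0\}$. Pointwise maximization gives $g>0$ and $t_\xi=1/g$ almost everywhere. Thus $1=\int g\,d\xi=u_0$, which proves (12) and the value of $v$.

Finally, let $g'=1+u'^T\varphi\ge0$ with $u'\ge0$. For every feasible $\xi$, Jensen's inequality gives

$$J_\infty(\xi)+\int\log g'\,d\mu\le\log\int g'd\xi\le0 .$$

So a feasible design of the form (12) built from $g'$ is a maximizer. Hence $g'=g$ almost everywhere, and by continuity everywhere. ∎

*Remark.* The limiting problem maximizes a Burg entropy. Singular solutions of such problems are known from Borwein and Lewis (1993).

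## EXACT OPTIMAL DESIGN

In this section $N\ge m$ and $N/m\to\rho<\infty$.

By (c), $\min_Xu^T\varphi<0$ for every nonzero $u\ge0$. Separating a compact convex set from the negative orthant shows that the following are equivalent for $\rho\ge1$:

* $\rho\ge\rho^*$;
* $\int u^T\varphi\,d\mu+(\rho-1)\min_Xu^T\varphi\le0$ for all $u\ge0$;
* some feasible design $\xi$ satisfies $\rho\xi\ge\mu$.

**THEOREM 3.** *Assume (a)–(c) and $\rho>\rho^*$.*

I. *The limit*
$$\lim_{n\to\infty}\log E_n(N)=\max_{\xi\ \mathrm{feasible}}\int h\big(\Omega_x,\rho\,t_\xi(x)\big)\,d\mu-\log\rho \tag{13}$$
*exists and is finite. Every limit point of optimal $N$-run designs attains this maximum.*

II. *A feasible $\xi$ attains the maximum if and only if there are $u_0\in R$ and $u\ge0$ such that $\lambda=u_0+u^T\varphi$ has the following properties:*

* *$\lambda\ge0$ on $X$, and $u^T\int\varphi\,d\xi=0$;*
* *the singular part of $\xi$ is carried by $\{\lambda=0\}$;*
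* *for $\mu$-almost every $x$, the value $t=\rho\,t_\xi(x)$ maximizes $h(\Omega_x,t)-\lambda(x)t$.*

*Proof.* Compactness and part I of Theorem 1 give the upper bound in (13), with a supremum in place of the maximum.

For the lower bound choose $\rho^*<\rho'<\rho$. There is a measure $\sigma_1\ge\mu$ of mass $\rho'$ with $\int\varphi\,d\sigma_1\le0$. By Lemma 3, $J(\sigma_1)\ge-1$. The measure $\sigma_1+(\rho-\rho')\xi_s$ then shows that the supremum is finite.

Let $\xi$ be feasible with $J(\rho\xi)>-\infty$, and put $\sigma=(1-\alpha)\rho\xi+\alpha\sigma_1$ for small $\alpha>0$. By concavity, $J(\sigma)\ge(1-\alpha)J(\rho\xi)-\alpha$. Part II of Theorem 1 gives exact $\sigma_n\to\sigma$ with $\liminf L(\sigma_n)\ge J(\sigma)$.

The mass of $\sigma$ is $\rho-\alpha(\rho-\rho')$, so $\sigma_n$ eventually uses fewer than $N$ runs. Add the missing runs with limiting distribution $\xi_s$. This does not decrease $L$. The limit measure $\sigma+\alpha(\rho-\rho')\xi_s$ satisfies every constraint strictly, so the designs are feasible for large $n$. Letting $\alpha\to0$ proves (13). Part I of Theorem 1 now shows that limit points of optimal designs attain the supremum.

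The measures $\sigma_1+(r-\rho')\xi_s$ also show that the concave function

$$(r,c)\mapsto\sup\Big\{J(\sigma):\sigma(X)=r,\ \int\varphi\,d\sigma\le c\Big\}$$

is finite near $(\rho,0)$. Take a supergradient $(u_0,u)$ there. For a maximizer $\xi$ we then have $u^T\int\varphi\,d\xi=0$, and $\rho\xi$ maximizes $J(\sigma)-\int\lambda\,d\sigma$ over all finite measures. Varying the singular part and the density separately, as in Theorem 2, gives the stated conditions. Conversely, these conditions say that $\rho\xi$ maximizes the Lagrangian with complementary slackness, which implies optimality. ∎

*Remark.* For one factor, Lemma 3 gives $h=\log t$ for all $t\ge1$. The solution is then the water-filling rule

$$\rho\,t_\xi(x)=\max\{1,\ 1/\lambda(x)\}. \tag{14}$$

For any number of factors, the limiting efficiency is within a factor $e$ of the maximum of $\exp J_\infty(\xi)$ over feasible $\xi$ with $\rho\xi\ge\mu$.

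The next theorem says when the continuous theory gives the right answer.

**THEOREM 4.** *Assume (a)–(c) and $\rho>\rho^*$, and let $g$ be as in Theorem 2.*

I. *If $\rho\ge2^{k-1}\max_Xg$, then $E_n(N)/E_n(\infty)\to1$, and every limit point of optimal $N$-run designs has the form (12).*

II. *If $\rho<\max_Xg$, then this ratio has a limit strictly between $0$ and $1$.*

*Proof.* For every feasible $\xi$ we have $J(\rho\xi)-\log\rho\le J_\infty(\xi)\le v$. In case I, a feasible design (12) has $\rho t_\xi\ge2^{k-1}$, so both inequalities are equalities by Lemma 3. The two limits therefore agree.

Whenever they agree, every maximizer in (13) also maximizes $J_\infty$, and so has the form (12). Finiteness of $J(\rho\xi)$ then forces $\rho/g\ge1$ almost everywhere. Since $\mu$ has full support, $\rho\ge\max g$. Together with Theorem 3, this proves both parts. ∎

It remains to treat experiments below the threshold. With $P$ as in (F5), put

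$$\Lambda(u)=P(u^T\varphi)-(\rho-1)\min_Xu^T\varphi .$$

**THEOREM 5.** *Assume (a)–(c). For every $\rho\ge1$,*

$$\lim_{n\to\infty}\frac1n\log E_n(N)=\min_{u\ge0}\Lambda(u).$$

*This number is negative if $\rho<\rho^*$, and zero otherwise.*

*Proof.* The Cauchy–Binet formula gives $\Delta_n^2/m^m\le\det M(\xi_n^0)\le\Delta_n^2/m!$. Since $N=O(m)$, it also gives, for any $N$-run design,

$$L(\xi)=\frac1m\log\max_I\frac{\Delta^2(x_I)}{\Delta_n^2}+O(1), \tag{15}$$

where $I$ ranges over the $m$-element subsets of the runs. If $\xi$ is feasible and $V=u^T\varphi$ with $u\ge0$, then $\sum_{i\in I}V(x_i)\le-(N-m)\min V$. By (F5) and (15), $\limsup n^{-1}\log E_n(N)\le\Lambda(u)$.

Next we show that $\Lambda$ is coercive. By (a)–(c) there is a design $\eta$ with bounded Lebesgue density and $\int\varphi\,d\eta<0$. Let $\mathcal B$ be a ball containing $X$. The Remez inequality of Brudnyi and Ganzburg (1973) states that, for nonzero $p\in\Pi_n$ and $s>0$,

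$$\big|\{y\in\mathcal B:|p(y)|\le e^{-sn}\max_{\mathcal B}|p|\}\big|\le4ke^{-s}|\mathcal B| .$$

Hence $\int\log|p|\,d\eta\ge\log\max_X|p|-Cn$. Applying this to each argument of $\Delta$ in turn gives $\int\log|\Delta|\,d\eta^m\ge\log\Delta_n-Cnm$. A maximum is at least an average, so

$$\Lambda(u)\ge-\rho\,u^T\!\int\varphi\,d\eta-2C ,$$

which tends to infinity with $|u|$ on $u\ge0$.

Tighten the constraints by adding a small $\alpha>0$ to each component of $\varphi$, and call the result $\varphi^\alpha$. This replaces $\Lambda$ by $\Lambda_\alpha(u)=\Lambda(u)-\rho\alpha\sum_ju_j$. By coercivity, $\Lambda_\alpha$ has a minimizer $u\ge0$, and $\min\Lambda_\alpha\to\min\Lambda$ as $\alpha\to0$.

Put $V=u^T\varphi^\alpha$. By (F5) and the formula for the subdifferential of a maximum, optimality of $u$ provides a design $\zeta$, carried by the minimum points of $V$, such that

$$\int\varphi^\alpha\,d\big(\mu_V+(\rho-1)\zeta\big)\le0,\qquad\int V\,d\mu_V+(\rho-1)\min V=0 .$$

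Take $m$ runs at the maximizing points in (F5), and $N-m$ runs with limiting distribution $\zeta$. By the first relation, this design is eventually feasible for $\varphi$. By (15) and the second relation,

$$\liminf L/n\ge P(V)+\int V\,d\mu_V=\Lambda_\alpha(u).$$

Letting $\alpha\to0$ proves the formula.

Finally, $\Lambda$ is convex and $\Lambda(0)=0$. Its derivative at $0$ in the direction $u$ is $-\int u^T\varphi\,d\mu-(\rho-1)\min u^T\varphi$. This is negative for some $u\ge0$ exactly when $\rho<\rho^*$. ∎

*Example 1.* Take $X=[-1,1]$ and the constraint $\int x^2d\xi\le c$, with $0<c<1/2$. Gaivoronski and Fedorov solved the continuous version for a straight line. Here $\mu$ is the arcsine law, and (2) gives $\rho^*=1/(2c)$. For $A>0$ and $B\ge0$ we have

$$\int\frac{d\mu}{A+Bx^2}=\frac1{\sqrt{A(A+B)}},\qquad\int\log(A+Bx^2)\,d\mu=2\log\frac{\sqrt A+\sqrt{A+B}}2 .$$

Theorem 2 therefore yields

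$$g(x)=\frac{c^2+(1-2c)x^2}{c(1-c)},\qquad E_n(\infty)\to4c(1-c),\qquad\max g=\frac{1-c}c .$$

The exponent in Theorem 5 can also be computed. In one variable (Saff and Totik 1997),

$$P(V)=\log2+\max_\eta\Big[\iint\log|x-y|\,d\eta\,d\eta-\int V\,d\eta\Big].$$

Expand $\log|x-y|=-\log2-\sum_{j\ge1}(2/j)T_j(x)T_j(y)$ in Chebyshev polynomials. For $V=ux^2$ with $0\le u\le2$, the maximizer is $(1-uT_2/2)\mu$. In this range $\Lambda(u)=u^2/16-u/2+\rho cu$. So $\gamma=(1-2\rho c)^2$ whenever $1/4\le\rho c\le1/2$.

For $c=1/4$ the outcome is as follows.

| Runs per parameter | Best exact design |
|---|---|
| $1\le\rho<2$ | $E_n(N)=\exp\{-n(1-\rho/2)^2+o(n)\}$ |
| $2<\rho<3$ | $E_n(N)$ has a limit in $(0,3/4)$, determined by (13) and (14) |
| $\rho\ge3$ | $E_n(N)\to3/4$, the continuous optimum |

With, say, $1.9$ runs per parameter, the continuous theory predicts efficiency $3/4$, while the efficiency of every feasible experiment tends to zero exponentially.

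*Example 2.* Let $X$ be the unit ball in $R^k$, with the constraint $\int|x|^2d\xi\le c$ and $0<c<k/(k+1)$. The density of $\mu$ is proportional to $(1-|x|^2)^{-1/2}$ (Bedford and Taylor 1986). So $|x|^2$ has the Beta$(k/2,1/2)$ law under $\mu$, and

$$\rho^*=\frac{k}{(k+1)c}.$$

For $k\ge3$ we have $\int|x|^{-2}d\mu=(k-1)/(k-2)$. If $c<(k-2)/(k-1)$, Theorem 2 holds with $g=|x|^2/c$, and the optimal continuous designs converge to

$$\frac{c}{|x|^2}\,\mu+\Big(1-\frac{c(k-1)}{k-2}\Big)\delta_0 .$$

By Theorem 4, optimal exact designs with $\rho\ge2^{k-1}/c$ have the same limit. A positive fraction of all runs thus collapses to the center, where in the limit they serve only to lower the average cost of the others. For $k\le2$ the integral of $|x|^{-2}$ diverges, so $g$ cannot vanish and the limit in Theorem 2 has no atom.
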